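\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\nabla}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vs}{\vspace{2mm}}
\newcommand{\stm}[1]{\par\vs\noindent{\sc #1}}
\newcommand{\prf}[1]{\par\vs\noindent{\bf #1}\par}

\begin{document}

\begin{center}
{\Large\bf Minimax Stiffness of Particle Flows over Pointwise Homotopies\\[1mm] for Even Log-Concave Likelihoods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dai and Daum asked whether the stiffness of a particle flow filter can be reduced by changing its homotopy. We study this question for a standard Gaussian prior and a log-concave likelihood, with the Hessian of the negative log posterior between $I$ and $\kappa I$ and with at most $d$ degrees of freedom for signal. Stiffness is measured by the root mean square norm of the Jacobian of the drift, integrated along the flow. We give a three-stage homotopy whose exact flow has stiffness at most $\log\kappa+2\sqrt{d(1+\log\kappa)}$, regardless of the state dimension and of the distance from prior to posterior. For an even likelihood this homotopy belongs to the family of Dai and Daum; in general it also shifts the prior factor. Conversely, for large $d$ and $6\le\kappa\le\exp(d^{1/3})$, we construct an even likelihood that forces stiffness of order $\sqrt{d\log\kappa}$. This lower bound holds for every homotopy that is a function of the values of the prior and the likelihood at the current point, every exact drift, and every state-independent diffusion matrix. In that range the minimax stiffness over such homotopies and even likelihoods is therefore of order $\sqrt{d\log\kappa}$, whereas the straight line log-homotopy can require order $\sqrt d\log\kappa$ under every schedule. The cost of computing the drift is not addressed.
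\end{abstract}

{\bf Keywords.} particle flow filters, homotopy, stiffness mitigation, minimax bounds, log-concave likelihood, Poisson equation

\section{Introduction}

Let $p_0(x)$ be a prior density, $h(x)$ a likelihood, and $p_1\propto p_0h$ the posterior. A particle flow filter selects a homotopy $p(x,\lambda)$ from $p_0$ to $p_1$, and moves the particles so that their density is $p(x,\lambda)$ for all $\lambda\in[0,1]$. The usual choice \cite{DH2007} is the straight line log-homotopy $p\propto p_0h^\lambda$. Its flow equations are often stiff \cite{DH2014,MDD}, and the choice of homotopy is among the open problems in \cite{DH2016}. Dai and Daum \cite{DD} asked whether another homotopy can help. Under Gaussian assumptions they derived flows for
\begin{equation}
p(x,\lambda)\propto p_0^{\alpha(\lambda)}(x)\,p_1^{\beta(\lambda)}(x)\propto p_0^{\alpha(\lambda)+\beta(\lambda)}(x)\,h^{\beta(\lambda)}(x).
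\label{family}
\end{equation}
They then set $\alpha+\beta=1$ and chose the schedule $\beta(\lambda)$ by optimal control. This leaves open how much a change of homotopy can gain, especially for the non-Gaussian problems that motivate particle flow.

We consider a Gaussian prior and a log-concave likelihood. The problem is described by a curvature bound $\kappa$ and an effective number $d$ of measurements. The stiffness $S$ of a flow is the integral over $\lambda$ of the root mean square norm of its Jacobian. We call a homotopy {\em pointwise} if it is a function of $p_0(x)$, $h(x)$ and $\lambda$. There are three results.
\begin{itemize}
\item A schedule is not enough. For large $d$ and $\kappa\ge6$, the straight line can force $S\ge c\sqrt d\log\kappa$ under every schedule, for an even $h$. If $h$ is not even, $S$ can be arbitrarily large with $d=2$ and $\kappa=3$ (Theorem 2.1).
\item A homotopy that varies $\alpha+\beta$, and shifts the prior factor when $h$ is not even, always achieves $S\le\log\kappa+2\sqrt{d(1+\log\kappa)}$ (Theorem 3.1).
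\item For large $d$ and $6\le\kappa\le\exp(d^{1/3})$ there is an even $h$ for which every pointwise homotopy, with any exact drift and any state-independent diffusion, has $S\ge c\sqrt{d\log\kappa}$ (Theorem 3.2).
\end{itemize}
For even likelihoods in this range, the family (\ref{family}) thus contains a minimax optimal pointwise homotopy, up to a constant factor. The normalization $\alpha+\beta=1$ excludes it, and no pointwise homotopy removes the factor $\sqrt d$.

Jacobian norms have been used to optimize the schedule of a given transport map \cite{TRZM} and of stochastic interpolants \cite{CVX}. Dimension-free Lipschitz bounds are known for optimal transport and for the heat flow \cite{Caf,MS}. The intermediate densities of those constructions are not available from pointwise values of $p_0$ and $h$. Two-parameter paths and power mean paths have been studied for Monte Carlo criteria \cite{GM,Syed,Mas}. The obstructions to the straight line in \cite{MF,CKSV,CL} come from moving mass between separated modes, while our posteriors are strongly log-concave. We know of no earlier lower bound on the Jacobian that holds for all pointwise homotopies.

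The upper bound uses several existing ideas. The drift solves a Poisson equation, as in \cite{Rei,LMMR}. The last stage of the homotopy is Gaussian cooling \cite{CV}. Our estimate for that stage follows the proof of the (B)-theorem \cite{CFM} and its stability analysis by Putterman \cite{Put}; see also \cite{CF}, and \cite{MNT} for a centered form of the (B)-theorem. What we add is that the deficit in this inequality controls the Jacobian, and that its integral along the homotopy is at most $d$.

Section 2 sets up the problem and treats the straight line. Section 3 states the main theorems. Section 4 constructs the example behind the lower bound, and Section 5 concludes. The proofs are collected in the Appendix.

\vs\noindent{\em Notations.}

The Euclidean, operator and Hilbert--Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$. For a random matrix $F$ we write $\|F\|_{L^2}=(E\|F\|^2)^{1/2}$. Inequalities between symmetric matrices are in the semi-definite order. The Hessian of a function with a Lipschitz gradient is defined almost everywhere. The letters $c$ and $C$, and the constants in $O(\cdot)$, denote positive absolute constants that may change from line to line.

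\section{Stochastic Particle Flow Through Pointwise Homotopy}

Let $x\in\R^n$, and let $\bar x$ and $P$ be the mean and covariance matrix of $p_1$. We assume that
\begin{description}
\item[(A1)] $p_0$ is the density of $N(0,I)$;
\item[(A2)] $W=-\log h$ is convex, and $\nb W$ is Lipschitz with constant $\kappa-1$;
\item[(A3)] $n-\tr(P)\le d$.
\end{description}
A general Gaussian prior is first whitened. The quantity $n-\tr(P)\in[0,n]$ is known as the degrees of freedom for signal \cite{Rod}. If $h$ depends on $x$ through $d$ linear measurements, then (A3) holds for every $n$.

A {\em homotopy} is a family of probability densities $p(x,\lambda)$ from $p_0$ to $p_1$ such that $(1+|x|)^{n+3}p(x,\lambda)$ is bounded. No bound on its size is imposed. The homotopy is {\em pointwise} if
\begin{equation}
p(x,\lambda)=\Phi\big(p_0(x),h(x),\lambda\big)
\label{pointwise}
\end{equation}
for a Borel function $\Phi$, which may be chosen with full knowledge of the problem. This form covers (\ref{family}), mixtures and power means of $p_0$ and $p_1$, and restrictions of the prior to sets $\{h\ge\text{const}\}$.

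An {\em exact flow} for the homotopy is a solution of
\begin{equation}
dx=f(x,\lambda)\,d\lambda+q(\lambda)\,dw_\lambda,\qquad Q=qq^T,
\label{flow}
\end{equation}
whose density is $p(x,\lambda)$ for all $\lambda$. Here $w$ is a Brownian motion, $f$ is measurable and continuously differentiable in $x$, and $\int_0^1[(E|f|^2)^{1/2}+\|Q\|]\,d\lambda<\infty$. As in \cite{DD}, $Q$ does not depend on $x$. With the Jacobian $F=\nb_xf$, the {\em stiffness} of the flow is
\begin{equation}
S=\int_0^1\big(E\|F(x(\lambda),\lambda)\|^2\big)^{1/2}d\lambda .
\label{S}
\end{equation}
This is the number of steps, in continuous approximation, of a solver that keeps the step length times $\|F\|_{L^2}$ equal to one. It is invariant under reparameterization, and $S^2$ is the infimum over reparameterizations of the criterion in \cite{CVX}. Every lower bound on $S$ also applies to the integrated Lipschitz constant of $f$. We use $S$ because the eigenvalue ratio considered in \cite{DD} degenerates when $F$ is singular and does not register the size of $F$.

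A {\em schedule} is a homotopy $p\propto p_0h^{\beta(\lambda)}$ with $\beta$ continuous, $\beta(0)=0$ and $\beta(1)=1$. Schedules are our baseline.

\stm{Theorem 2.1.} {\em There are absolute constants $c>0$, $d_0$ and $D_0$ with the following properties.
\begin{itemize}
\item[(1)] For integers $n\ge d\ge d_0$ and $\kappa\ge6$, there is an even $h$ satisfying (A1)--(A3) such that every exact flow of every schedule has $S\ge c\sqrt d\log\kappa$.
\item[(2)] For $n=d=2$, $\kappa=3$ and any $D\ge D_0$, there is an $h$ satisfying (A1)--(A3) such that every exact flow of every schedule has $S\ge cD$.
\item[(3)] Under (A1) and (A2) with $h$ even, the straight line has an exact flow with $S\le\sqrt n\,(1+2\log\kappa)$.
\end{itemize}}

Part (3) shows that part (1) is sharp when $d=n$. In part (2), $D$ is the approximate distance from the prior mean to the peak of the likelihood.

\section{Optimal Stiffness Mitigation}

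Consider homotopies of the form
\begin{equation}
p(x,\lambda)\propto p_0^{\,a}(x-\mu)\,h^\beta(x),
\label{new}
\end{equation}
in which $a$, $\beta$ and $\mu\in\R^n$ depend on $\lambda$. We run through three stages.
\begin{enumerate}
\item With $\beta=0$, raise $a$ from $1$ to $\kappa$ and move $\mu$ from $0$ to $\bar x$ along a segment.
\item With $a=\kappa$, raise $\beta$ from $0$ to $1$.
\item With $\beta=1$, lower $a$ from $\kappa$ to $1$.
\end{enumerate}
In stages 2 and 3, $\mu$ is the unique vector for which the mean of (\ref{new}) is $\bar x$. In particular $\mu=0$ at the end. If $h$ is even, then $\mu=0$ throughout, and (\ref{new}) is the member of (\ref{family}) with $\alpha=a-\beta$. It then depends on the problem only through $\kappa$ and the values of $p_0$ and $h$.

\stm{Theorem 3.1.} {\em Assume (A1)--(A3). The three-stage homotopy has an exact flow with $Q=0$ and
\begin{equation}
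S\le\log\kappa+2\sqrt{d\,(1+\log\kappa)} .
\label{upper}
\end{equation}}

Neither $n$ nor $\bar x$ appears in (\ref{upper}). For the problems of Theorem 2.1 (2), it gives $S<5.2$ for every $D$. The reason for the square root is that, in stage 3, the Jacobian can be large only while $a$ times the total variance is changing quickly. That product is monotone in $a$ and changes by at most $d$.

The next theorem shows that the order in (\ref{upper}) cannot be improved by pointwise homotopies.

\stm{Theorem 3.2.} {\em There are absolute constants $c>0$ and $d_0$ with the following property. For integers $n\ge d\ge d_0$ and $6\le\kappa\le\exp(d^{1/3})$, there is an even likelihood $h$ satisfying (A1)--(A3) such that every exact flow of every pointwise homotopy has
\[
S\ge c\sqrt{d\log\kappa}.
\]}

In this range the right side of (\ref{upper}) is at most $4\sqrt{d\log\kappa}$. The two theorems therefore determine the minimax stiffness.

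\stm{Corollary 3.3.} {\em For $n$, $d$ and $\kappa$ as in Theorem 3.2,
\[
c\sqrt{d\log\kappa}\ \le\ \sup_h\ \inf_\Phi\ \inf_{f,Q}\ S\ \le\ 4\sqrt{d\log\kappa}.
\]
The supremum is over even $h$ satisfying (A1)--(A3), and the infima are over pointwise homotopies and their exact flows.}

\stm{Remark 3.1.} One may allow a shift $p_0(x-\mu(\lambda))$ in (\ref{pointwise}), chosen by any rule that commutes with the reflection $x\mapsto-x$. Such a rule gives $\mu=0$ for even $h$, so Theorem 3.2 still applies. The three-stage homotopy uses a rule of this kind. Hence Corollary 3.3 also holds for this larger class of homotopies, with the supremum taken over all $h$ satisfying (A1)--(A3).

\stm{Remark 3.2.} The factor $\sqrt d$ is a cost of the form (\ref{pointwise}), not of the endpoints. The optimal transport map $T$ from $p_0$ to $p_1$ satisfies $\kappa^{-1/2}I\le\nb T\le I$ \cite{Caf,CP}. Moving each particle along the segment from $x$ to $T(x)$ gives an integrated Lipschitz constant of at most $\frac12\log\kappa$; compare \cite{TRZM}.

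\stm{Remark 3.3.} The upper bound extends to non-Gaussian priors. Suppose that $I\le-\nb^2\log p_i\le\kappa I$ for $i=0,1$. Each $p_i$ is then a posterior under (A1) and (A2), with $d=n$. Run stages 3 and 2 backward for $p_0$, translate the resulting Gaussian, and run stages 2 and 3 for $p_1$. The proof of Theorem 3.1 gives $S\le\log\kappa+4\sqrt{n(1+\log\kappa)}$.

\section{A Worst-Case Example}

We now construct the likelihood of Theorem 3.2. Set
\[
k=1+\Big\lfloor\log_{16}\frac{\kappa-1}{5}\Big\rfloor,\qquad m=\Big\lfloor\frac d{2k}\Big\rfloor,\qquad K_j=16^{j-1}.
\]
Then $5K_k\le\kappa-1$ and $k\ge c\log\kappa$. If $d_0$ is large, then $k\le d^{1/3}/2$, so $m\ge k^2$ and $m$ is as large as we wish. Split $x$ into groups $X_1,\dots,X_k\in\R^{2m}$ and the remaining coordinates $X_0$.

Fix smooth functions $b,\zeta,\chi$ with values in $[0,1]$. The function $b$ is not identically zero and is supported in $[1/2,1]$. The function $\zeta$ is supported in $[1/4,1/2]$ and equals one on $[0.3,0.45]$. The function $\chi$ equals zero on $[0,1/3]$ and one on $[2/5,1]$. Let $\mathcal I=[0.32,0.41]$. A small absolute constant $\epsilon>0$ is fixed before $d_0$ is chosen.

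Write a group as $X=(y,\xi,\eta)\in\R^2\times\R^{m-2}\times\R^m$, and let $\vartheta$ be the polar angle of $y$. Define
\begin{align*}
&r^2=|y|^2+|\xi|^2,\qquad s=|X|^2,\qquad \rho=|\eta|^2/s,\qquad \nu=m|y|^2/r^2,\\
&\varphi=4\vartheta-\sqrt m\,\rho,\qquad \psi=b(\nu)\cos\varphi,\qquad t=\rho+\frac\epsilon m\,\zeta(\rho)\,\psi .
\end{align*}
A subscript $j$ indicates evaluation at $X_j$. The likelihood is $h=e^{-W}$ with
\begin{equation}
W(x)=\sum_{j=1}^kK_j\,U(X_j),\qquad U(X)=\frac s2\,(1+3t),\qquad U(0)=0.
\label{W}
\end{equation}
For $\epsilon=0$ we would have the Gaussian problem $U=\frac12(r^2+4|\eta|^2)$.

\stm{Lemma 4.1.} {\em The likelihood (\ref{W}) is even and satisfies (A2) and (A3).}\par\vs

The perturbation is a four-lobed ripple in the $y$-plane whose orientation is $\sqrt m\rho/4$. Between prior and posterior, the ratio $\rho$ falls from about $1/2$ to less than $1/3$. A pointwise homotopy cannot change the distribution on a common level set of $p_0$ and $h$, and the ripple is present in that distribution while $\rho$ passes through $\mathcal I$. The flow must therefore turn the ripple through an angle of order $\sqrt m$.

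To state this precisely, fix a pointwise homotopy and a value of $\lambda$, and let $x$ have density $p(x,\lambda)$. Let $E_j$ denote conditional expectation given $s_j$, $t_j$ and all coordinates outside $X_j$.

\stm{Lemma 4.2.} {\em There is a smooth function $\Xi$ on $\R^{2m}\setminus\{0\}$, independent of the homotopy and of $\lambda$, such that for $j=1,\dots,k$:
\begin{itemize}
\item[(1)] for every $C^1$ field $f$ with Jacobian $F$,
\[
\big|E_j[f\cdot\nb_x\Xi(X_j)]\big|\le C\big(1_{\{t_j\in\mathcal I\}}+m^{-1/2}\big)\big(E_j\|F\|^2\big)^{1/2};
\]
\item[(2)] $E_j[\nb_x^2\,\Xi(X_j)]\ge0$;
\item[(3)] $E_{p_0}\Xi(X_j)-E_{p_1}\Xi(X_j)\ge\sqrt m/4$.
\end{itemize}}

Thus the mean of $\Xi$ must fall by order $\sqrt m$. Diffusion can only raise it, and the drift lowers it at a rate limited by the Jacobian. Since $S$ uses the operator norm, different groups could share this cost by moving at the same time. The separation of the curvatures $K_j$ prevents that.

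\stm{Lemma 4.3.} {\em Let $\mathcal G$ be generated by $|x|^2$, $W(x)$ and $X_0$. Then $\sum_{j=1}^k\Pr(t_j\in\mathcal I\mid\mathcal G)^{1/2}\le2$.}\par\vs

The $k$ costs therefore add up to order $k\sqrt m$, which is of order $\sqrt{d\log\kappa}$.

\section{Conclusions}

For a Gaussian prior and even log-concave likelihoods, with $d$ large and $6\le\kappa\le\exp(d^{1/3})$, the best pointwise homotopy has worst-case stiffness of order $\sqrt{d\log\kappa}$. A single path in the $(\alpha,\beta)$ plane attains this order, and no schedule of the straight line does so uniformly in $\kappa$. With a shift of the prior factor, the same upper bound holds without symmetry.

The upper bound concerns the root mean square Jacobian of an exact drift. That drift solves a Poisson equation, and the shift uses the posterior mean; we have not considered how to approximate either. The lower bound does not cover inexact flows, state-dependent diffusion, or homotopies that use derivatives of $h$, anisotropic Gaussian factors, or shifts that break the symmetry of the problem. A homotopy that removes the factor $\sqrt d$ would have to go beyond (\ref{pointwise}).

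\newpage
\begin{center}{\Large\bf Appendix}\end{center}

We begin with three lemmas. The first collects standard facts \cite{BGL}.

\stm{\bf Lemma A.1.} {\em Let $\pi=e^{-V}$ be a probability density with $\nb V$ Lipschitz and $\nb^2V\ge aI$, $a>0$. Let $L=\Delta-\nb V\cdot\nb$, and let $E$ denote expectation under $\pi$.
\begin{itemize}
\item[(1)] (Brascamp--Lieb) For $\phi\in H^1(\pi)$, $\Var\phi\le E[\nb\phi^T(\nb^2V)^{-1}\nb\phi]\le a^{-1}E|\nb\phi|^2$.
\item[(2)] (Poisson equation and Bochner inequality) If $g\in L^2(\pi)$ has mean zero, then $-Lu=g$ has a unique solution $u\in H^2(\pi)$ of mean zero. For all $\phi\in H^1(\pi)$,
\begin{equation}
E[\nb u\cdot\nb\phi]=E[g\phi],\qquad E\|\nb^2u\|_{HS}^2+aE|\nb u|^2\le Eg^2 .
\label{bochner}
\end{equation}
\end{itemize}}

We use this lemma to build flows. Let $\pi_\sigma$ have the form (\ref{new}), with $a\ge1$, $0\le\beta\le1$ and $\mu$ continuously differentiable in a parameter $\sigma$ on a compact interval. Solve $-Lu=g$ with $g=-\partial_\sigma\log\pi_\sigma$, and put $f=-\nb u$. Then $\partial_\sigma\pi_\sigma+\operatorname{div}(\pi_\sigma f)=0$, and $E|f|^2$ is bounded. Interior Schauder estimates bound $u$ locally in $C^{2,1/2}$, uniformly in $\sigma$. By uniqueness, $f$ is continuous in $\sigma$. By \cite[Proposition 8.1.8]{AGS}, the equation $dx=f\,d\sigma$ then has global solutions for almost every initial point, and they have the densities $\pi_\sigma$. We call this the {\em Poisson flow}. By (\ref{bochner}), it satisfies $\|F\|_{L^2}^2\le Eg^2$.

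\stm{\bf Lemma A.2.} {\em In Lemma A.1, let $a=1$ and $Ex=0$. Let $g$ be $|x|^2/2$ plus an affine function, with $Eg=0$ and $E[gx]=0$. Then $\mathcal D=E|x|^2-2Eg^2$ is non-negative, and the solution of $-Lu=g$ satisfies
\[
\|\nb^2u\|_{L^2}\le\tfrac12+2\sqrt{\mathcal D}.
\]}

{\bf Proof}: The estimates (\ref{def1}) and (\ref{def2}) below follow \cite[Proposition 4 and Lemma 2]{Put}, with orthogonality to $x$ in place of evenness. Put $v=\nb u$. Taking $\phi=x_i$ in (\ref{bochner}) gives $Ev=0$. Since $\nb g-x$ is constant, taking $\phi=g$ gives $Eg^2=E[x\cdot v]$. Hence
\[
Eg^2=2Eg^2-Eg^2\le2E[x\cdot v]-E|v|^2-E\|\nb v\|_{HS}^2 .
\]
Completing the square, we obtain
\begin{equation}
\mathcal D\ge4\delta_1^2+2\delta_2^2,\qquad \delta_1^2=E|v-x/2|^2,\qquad \delta_2^2=E\|\nb v\|_{HS}^2-E|v|^2 .
\label{def1}
\end{equation}
For $\phi$ of mean zero, let $\mathcal E(\phi)=E|\nb\phi|^2-E\phi^2$, and solve $-L\tilde u=\phi$. Apply (\ref{bochner}) to $\tilde u$, and then Lemma A.1 (1) to the components of $\nb\tilde u$:
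\begin{align}
\mathcal E(\phi)&\ge E|\nb\phi-\nb\tilde u|^2+E\|\nb^2\tilde u\|_{HS}^2\notag\\
&\ge E|\nb\phi-\nb\tilde u|^2+E|\nb\tilde u-E\nb\tilde u|^2\ \ge\ \tfrac12E|\nb\phi-E\nb\phi|^2 .
\label{def2}
\end{align}
In any orthonormal basis, $\delta_2^2=\sum_i\mathcal E(v\cdot e_i)$ is a sum of non-negative terms. In particular $\mathcal D\ge0$. With $B=E\nb v$, (\ref{def2}) gives $E\|\nb v-B\|_{HS}^2\le2\delta_2^2$. For a unit vector $e$ we have $E(x\cdot e)^2\le1$, so
\[
|Be|^2\le E|\nb(v\cdot e)|^2=E(v\cdot e)^2+\mathcal E(v\cdot e)\le(\tfrac12+\delta_1)^2+\delta_2^2 .
\]
Therefore $\|\nb v\|_{L^2}\le\frac12+\delta_1+(1+\sqrt2)\delta_2$. The Cauchy--Schwarz inequality and (\ref{def1}) finish the proof, because $\frac14+\frac12(1+\sqrt2)^2<4$. Q.E.D.

\vs
For the third lemma we use the notation of Section 4. Let $R_\omega$ rotate the first two coordinates of $\R^m$ by the angle $\omega$. Write
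\begin{equation}
(y,\xi)=\sqrt{s(1-\rho)}\,R_{\sqrt m\rho/4}\,\theta,\qquad \eta=\sqrt{s\rho}\;\theta',\qquad \theta,\theta'\in S^{m-1}.
\label{coords}
\end{equation}
Then $\nu=m(\theta_1^2+\theta_2^2)$, and $\varphi$ is four times the polar angle of $(\theta_1,\theta_2)$. So $\psi$ depends on $\theta$ alone, and $|\nb_\theta\psi|\le C\sqrt m$. For fixed $\theta$, the map $\rho\mapsto t$ is a diffeomorphism of $[0,1]$. Let $d\theta$ denote the uniform probability on the sphere.

\stm{\bf Lemma A.3.} {\em In the coordinates $(s,t,\theta,\theta')$, Lebesgue measure is a constant multiple of
\begin{equation}
s^{m-1}[t(1-t)]^{m/2-1}J(t,\theta)\,ds\,dt\,d\theta\,d\theta',\qquad \tfrac12\le J\le2 .
\label{leb}
\end{equation}
The factor $J$ depends on $\theta$ only through $\psi$. For $t\in\mathcal I$,
\begin{equation}
J=e^{-\epsilon\gamma(t)\psi}\,(1+O(1/m)),\qquad \gamma(t)=\frac{1-2t}{2t(1-t)}\ge c .
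\label{J}
\end{equation}
Under a pointwise homotopy, the conditional law that defines $E_j$ is proportional to $J(t_j,\theta)\,d\theta\,d\theta'$. For every $C^1$ function $\phi$ of $X_j\ne0$, the conditional variance satisfies
\begin{equation}
\Var_j\phi\le\frac{Cs_j}m\,E_j|\nb\phi|^2 .
\label{poinc}
\end{equation}}

{\bf Proof}: Rotations preserve $d\theta$. Polar coordinates therefore give (\ref{leb}) with
\[
J=\Big[\frac{\rho(1-\rho)}{t(1-t)}\Big]^{m/2-1}\frac{\partial\rho}{\partial t}.
\]
We have $|\rho-t|\le\epsilon/m$, with $\rho=t$ unless $\rho\in[1/4,1/2]$. Thus $\log J=O(\epsilon)$. For $t\in\mathcal I$ we have $\rho=t-\epsilon\psi/m$, and Taylor expansion gives (\ref{J}).

The density (\ref{pointwise}) is a function of $|x|^2$ and $W$. Both are fixed by the conditioning, which proves the statement about the conditional law.

The uniform measure on $S^{m-1}\times S^{m-1}$ has Poincar\'e constant $1/(m-1)$. The weight $J$ increases it by a factor of at most $4$. For fixed $(s,t)$, we have $|\nb_\theta\rho|\le C/\sqrt m$, and this gradient vanishes unless $\rho\in[1/4,1/2]$. The map (\ref{coords}) from $(\theta,\theta')$ to $X$ thus has derivative at most $C\sqrt s$. This proves (\ref{poinc}). Q.E.D.

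\prf{Proof of Theorem 2.1}

Suppose that a block of coordinates is independent of the others, and that the Hessian of its negative log density is at least $aI$. Let $x_i$ be a coordinate in this block with mean zero. Apply It\^o's formula, and then Lemma A.1 (1) conditionally on the other coordinates. For almost every $\lambda$,
\begin{equation}
\frac d{d\lambda}Ex_i^2=2E[x_if_i]+Q_{ii}\ge-\frac2a\|F\|_{L^2}.
\label{drop}
\end{equation}
A schedule crosses disjoint subintervals of $[0,1]$ during disjoint intervals of $\lambda$. It therefore suffices to find many intervals of $\beta$ over which a variance drops.

(1) Take $m=d$, and let $W$ depend on $(y,\xi)\in\R^2\times\R^{m-2}$. Define $r,\nu,\vartheta,b$ as in Section 4, but now set
\[
\varphi=2\vartheta-\sqrt m\log r^2,\qquad \psi=b(\nu)\cos\varphi,\qquad W=\frac K2r^2\Big(1+\frac\epsilon m\psi\Big),\qquad K=\frac{\kappa-1}2 .
\]
The derivative estimates in the proof of Lemma 4.1 below give $\frac K2I\le\nb^2W\le2KI$ on this block, for small $\epsilon$. So $h$ is even, and (A2) and (A3) hold.

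Put $\tau=1+\beta K$ and $\omega=\beta K/\tau$, and write $(y,\xi)=rR_{\sqrt m\log r}\,\theta$. Then $\nu$ and $\varphi$ depend on $\theta$ alone. Under $p_0h^\beta$, the density of $\theta$ is proportional to $(1+\omega\epsilon\psi/m)^{-m/2}$. The variable $Z=\tau r^2(1+\omega\epsilon\psi/m)$ is chi-square with $m$ degrees of freedom and is independent of $\theta$. Moreover,
\[
\tau y_1^2=\frac{\tau r^2\nu}{2m}(1+\cos2\vartheta),\qquad
2\vartheta=\varphi+\sqrt m\log\frac Zm+\sqrt m\log\frac m\tau+O(m^{-1/2}).
\]
As $m\to\infty$, $\sqrt m\log(Z/m)$ converges in law to $N(0,2)$. The law of $(\nu,\varphi)$ converges to that of a $\chi^2_2$ variable and an independent uniform angle, reweighted by $e^{-\omega\epsilon\psi/2}$. Let $E_\omega$ denote this limit. The second moments of $\nu$ and $Z/m$ are bounded. Hence, uniformly for $\tau\ge2$, that is for $\omega\in[1/2,1]$,
\[
\tau Ey_1^2=\frac12E_\omega\nu+\frac1{2e}E_\omega[\nu\cos\varphi]\,\cos\Big(\sqrt m\log\frac m\tau\Big)+o(1).
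\]
Both coefficients are continuous in $\omega$. The second is strictly negative, since $\int_0^{2\pi}\cos\varphi\,e^{-u\cos\varphi}d\varphi<0$ for $u>0$.

For large $m$, the range $2\le\tau\le(\kappa+1)/2$ thus contains at least $c\sqrt m\log\kappa$ disjoint intervals, of length $\pi/\sqrt m$ in $\log\tau$, over which $Ey_1^2$ drops by at least $c/\tau$. By (\ref{drop}) with $a=\tau/2$, each of them contributes at least $c$ to $S$.

(2) Let $W=\frac12|x-De_1|^2+\epsilon\cos x_1\cos x_2$, which satisfies (A2) with $\kappa=3$. Put $v=1/(1+\beta)$. Expansion in $\epsilon$ gives, uniformly in $D$ and $\beta\in[0,1]$,
\[
Ex_2^2=v+\epsilon\beta v^2e^{-v}\cos(\beta vD)+O(\epsilon^2),\qquad Ex_2=0 .
\]
As $\beta$ goes from $1/2$ to $1$, the phase goes from $D/3$ to $D/2$. For a fixed small $\epsilon$ and large $D$, there are at least $cD$ drops of size at least $c$. Apply (\ref{drop}) with $a=1$.

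(3) The Poisson flow has $S\le\int_0^1(\Var W)^{1/2}d\beta$. Since $Ex=0$ and $\nb W(0)=0$, Lemma A.1 (1) gives $\Var W\le\kappa^2n$ and $\Var(|x|^2/2)\le n$. Every log-concave density $\pi$ satisfies $\Var(\log\pi)\le n$ \cite{FMW}. It follows that $\Var(\beta W)\le4n$. Use the bound $\kappa^2n$ for $\beta\le1/\kappa$ and the bound $4n/\beta^2$ for $\beta>1/\kappa$. Q.E.D.

\prf{Proof of Theorem 3.1}

The log partition function of (\ref{new}), as a function of the natural parameter $a\mu$, is smooth and strongly convex. Its gradient is the mean. So $\mu$ exists, is unique, and depends smoothly on $(a,\beta)$. Let $\pi_{a,\beta}$ be the resulting density with mean $\bar x$, and define
\[
d(a)=n-aE_{\pi_{a,1}}|x-\bar x|^2 .
\]
Then $d(1)\le d$, and $d(a)\ge0$ by Lemma A.1 (1).

Stage 1 is followed by the affine drift $f=\dot\mu-\frac{\dot a}{2a}(x-\mu)$. It contributes $\frac12\log\kappa$ to $S$. In stages 2 and 3 we use the Poisson flow. The mean is constant there, so $g$ is orthogonal to all affine functions.

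{\em Stage 3.} Use the parameter $\sigma=\log a$ and the rescaled variable $\tilde x=\sqrt a\,(x-\bar x)$. The rescaling does not change the Jacobian of the drift. The function $g=-\partial_\sigma\log\pi_{a,1}$ equals $|\tilde x|^2/2$ plus an affine function, so Lemma A.2 applies. Furthermore,
\[
-\frac d{d\sigma}\,d(e^\sigma)=E|\tilde x|^2-E[|\tilde x|^2g]=E|\tilde x|^2-2Eg^2=\mathcal D .
\]
In particular $d(\kappa)\le d(1)\le d$. Stage 3 contributes at most
\begin{equation}
\int_0^{\log\kappa}\big(\tfrac12+2\sqrt{\mathcal D}\big)d\sigma\le\tfrac12\log\kappa+2\sqrt{(d-d(\kappa))\log\kappa}.
\label{st3}
\end{equation}

{\em Stage 2.} Here $g$ equals $W$ plus an affine function, so $\frac d{d\beta}EW=-E[Wg]=-Eg^2$. Let $Y_0$ and $Y_1$ have the densities $\pi_{\kappa,0}=N(\bar x,I/\kappa)$ and $\pi_{\kappa,1}$. By the Cauchy--Schwarz inequality, this stage contributes at most $[EW(Y_0)-EW(Y_1)]^{1/2}$.

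Let $H=\nb^2W(Y_1)$ and $\mathcal V=E|\nb W(Y_1)-E\nb W(Y_1)|^2$. Apply Lemma A.1 (1) to the coordinates and to the partial derivatives of $W$:
\[
d(\kappa)\ge E\tr[H(\kappa I+H)^{-1}],\qquad \mathcal V\le E\tr[H^2(\kappa I+H)^{-1}]\le\kappa\,d(\kappa).
\]
The field $\nb\log(\pi_{\kappa,1}/\pi_{\kappa,0})$ is $-\nb W$ plus a constant. It has mean zero under $\pi_{\kappa,1}$, because the two densities have the same mean. So $\mathcal V$ is the relative Fisher information. The Gaussian logarithmic Sobolev and Talagrand inequalities \cite{BGL} then give a coupling with $E|Y_0-Y_1|^2\le\mathcal V/\kappa^2$. Using (A2) and $E(Y_0-Y_1)=0$,
\[
EW(Y_0)-EW(Y_1)\le E[\nb W(Y_1)\cdot(Y_0-Y_1)]+\frac\kappa2E|Y_0-Y_1|^2\le\frac{3\mathcal V}{2\kappa}\le\frac32\,d(\kappa).
\]
Finally, $\sqrt{3d(\kappa)/2}+2\sqrt{(d-d(\kappa))\log\kappa}\le\sqrt{d\,(3/2+4\log\kappa)}$. Adding the three stages gives (\ref{upper}). Q.E.D.

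\prf{Proof of Lemma 4.1}

The function $U-\frac12(r^2+4|\eta|^2)=\frac{3\epsilon}{2m}s\zeta(\rho)\psi$ is even, homogeneous of degree two, and smooth away from the origin. On its support with $s=1$, we have $r^2\ge1/2$, and $|y|$ is of order $m^{-1/2}$. There the first and second derivatives of $\rho$ are $O(1)$. The gradients of $\nu$ and $\varphi$ are $O(\sqrt m)$, and their Hessians are $O(m)$ in operator norm. The Hessian of the perturbation is thus $O(\epsilon)$, and $\frac12I\le\nb^2U\le5I$ for small $\epsilon$. Since $\nb U$ is continuous at the origin and $5K_k\le\kappa-1$, (A2) follows. The coordinates in $X_0$ keep unit variance, so $n-\tr(P)\le2mk\le d$. Q.E.D.

\prf{Proof of Lemma 4.2}

We drop the subscript $j$ from $X_j,s_j,t_j$, and take derivatives in $X$.

{\em Step 1: the function $\Xi$.} For $t\in\mathcal I$, let $\bar\psi(t)$ be the mean of $\psi$ under the probability proportional to $e^{-\epsilon\gamma(t)\psi}d\theta$. Under $d\theta$, the angle $\varphi$ is uniform and independent of $\nu$, and $\nu$ converges in law to $\chi_2^2$. So $\int\psi\,d\theta=0$ and $\int\psi^2d\theta\ge c$. The derivative in $u$ of the mean of $\psi$ under the weight $e^{-u\psi}$ is minus its variance. Hence $\bar\psi\le-c$ and $|\bar\psi'|\le C$ on $\mathcal I$.

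Let $G=\chi'/\bar\psi$ on $\mathcal I$ and $G=0$ elsewhere. This function is smooth, with $|G|+|G'|\le C$. Define
\begin{align*}
&A=\sqrt m\,\chi(\rho)+G(\rho)\,b(\nu)\sin\varphi,\qquad N=m|y|^2+|\xi|^2+|\eta|^2,\qquad \Lambda=\log N,\\
&\Xi=A+C_1m^{-1/2}\Lambda,
\end{align*}
in which the constant $C_1$ is chosen in Step 3. If $t\notin\mathcal I$, then $\rho\notin[1/3,2/5]$, and all derivatives of $A$ vanish. If $t\in\mathcal I$, then $\rho=t+O(1/m)$, and $E_j\psi=\bar\psi(t)+O(1/m)$ by (\ref{J}). In that case the function $M=\chi'(\rho)-G(\rho)\psi$ satisfies
\begin{equation}
|M|\le C,\qquad |E_jM|\le C/m .
\label{cancel}
\end{equation}

By Lemma A.3, the conditional law is invariant under orthogonal maps of $\xi$, orthogonal maps of $\eta$, and quarter turns of $y$. So are $A$ and $\Lambda$. The conditional law is also invariant under $\theta_2\mapsto-\theta_2$. This map reverses the sign of $\varphi$ and fixes $|y|$, $|\xi|$ and $|\eta|$.

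{\em Step 2: the drift.} By symmetry, $E_j\nb A=E_j\nb\Lambda=0$. We may therefore replace $f$ by $g$, the vector of its components in group $j$ minus their conditional means. Let $g_y$ be the two components along $y$, and let $\ell^2=E_j\|F\|^2$. Applying (\ref{poinc}) to each component gives
\begin{equation}
E_j|g|^2\le Cs\ell^2,\qquad E_j|g_y|^2\le Cs\ell^2/m .
\label{g}
\end{equation}
Since $N\ge s$ and $N\ge m|y|^2$, we have $|\nb\Lambda\cdot g|\le2(|g|+\sqrt m|g_y|)/\sqrt s$. Thus $|E_j[\nb\Lambda\cdot g]|\le C\ell$.

Now let $t\in\mathcal I$. Differentiation gives
\[
\nb A=\sqrt m\,M\,\nb\rho+G'b\sin\varphi\,\nb\rho+Gb'\sin\varphi\,\nb\nu+4Gb\cos\varphi\,\nb\vartheta .
\]
We have $|\nb\rho|\le C/\sqrt s$ and $\|\nb^2\rho\|\le C/s$. Where $b$ or $b'$ is non-zero, $1/2\le\nu\le1$, and so
\[
|\nb\nu\cdot g|+|\nb\vartheta\cdot g|\le C(|g|+\sqrt m|g_y|)/\sqrt s .
\]
By (\ref{g}), the last three terms of $\nb A$ contribute at most $C\ell$ to $|E_j[\nb A\cdot g]|$.

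For the first term, put $\phi=\nb\rho\cdot g$. Then $E_j\phi^2\le C\ell^2$ and $|\nb\phi|\le C\|F\|/\sqrt s+C|g|/s$. A second use of (\ref{poinc}) gives $\Var_j\phi\le C\ell^2/m$. With (\ref{cancel}),
\[
\sqrt m\,|E_j[M\phi]|\le\sqrt m\,\Big(|E_jM|\,|E_j\phi|+\sqrt{\Var_jM\,\Var_j\phi}\Big)\le C\ell .
\]
This proves (1).

{\em Step 3: the diffusion.} The matrix $E_j\nb^2\Xi$ commutes with the orthogonal symmetries of Step 1. It is therefore block diagonal, and it is a multiple of the identity on each of the blocks $y$, $\xi$, $\eta$. Let $\nb_*$ and $\Delta_*$ denote the gradient and Laplacian in one of these blocks. It suffices to prove that $E_j\Delta_*\Xi\ge0$.

For $\Lambda$ we compute
\[
\Delta_y\Lambda=\frac{4m(s-|y|^2)}{N^2},\qquad \Delta_\xi\Lambda\ge\frac{2m-8}N,\qquad \Delta_\eta\Lambda\ge\frac{2m-8}N .
\]
All three are non-negative. The event $\{\nu\le1\}$ has conditional probability at least $c$, and on it $N\le2s$ and $|y|^2\le s/2$. Hence $E_j\Delta_*\Lambda\ge cm/s$.

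For $A$, let $t\in\mathcal I$ and put $B=G(\rho)b(\nu)$. The angle $\vartheta$ is harmonic, and its gradient is orthogonal in each block to the gradients of $\rho$ and $\nu$. Therefore
\begin{align*}
\Delta_*A={}&\sin\varphi\,\big(\Delta_*B-B|\nb_*\varphi|^2\big)\\
&+\sqrt m\,\big(M\Delta_*\rho+\chi''(\rho)|\nb_*\rho|^2-2\cos\varphi\,\nb_*B\cdot\nb_*\rho\big).
\end{align*}
The coefficient of $\sin\varphi$ depends only on $|y|,|\xi|,|\eta|$. So the first line has conditional mean zero.

We have $\nb_y\rho=-2\rho y/s$, $\nb_\xi\rho=-2\rho\xi/s$, and $y\cdot\nb_y\nu=-\xi\cdot\nb_\xi\nu=2\nu(1-\nu/m)$. Also $\nb_\eta\nu=0$. The last two terms inside the second pair of parentheses are thus $O(1/s)$. If the block has dimension $m_*\le m$, then
\[
\Delta_*\rho=\frac{2m_*(\iota-\rho)}s+O(1/s)=\frac{2m_*(\iota-t)}s+O(1/s),
\]
where $\iota=1$ for the block $\eta$ and $\iota=0$ otherwise. By (\ref{cancel}), $E_j[M\Delta_*\rho]=O(1/s)$. Altogether $|E_j\Delta_*A|\le C\sqrt m/s$. A large enough $C_1$ gives (2).

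{\em Step 4: the endpoints.} Under $p_0$, $\rho$ has the law $\mathrm{Beta}(m/2,m/2)$. So $E_{p_0}\chi(\rho)\to1$ as $m\to\infty$.

Under $p_1$, by (\ref{leb}), the density of $(s(1-t),st)$ is at most four times that of the pair $(Z/(1+K_j),Z'/(1+4K_j))$. Here $Z$ and $Z'$ are independent $\chi^2_m$ variables. Since $(1+K_j)/(2+5K_j)\le2/7<0.32$, we get $E_{p_1}\chi(\rho)\to0$, uniformly in $K_j\ge1$.

The posterior has mean zero and $P\le I$, so $E_{p_1}\Lambda\le\log E_{p_1}N\le\log4m$. Also $E_{p_0}\Lambda\ge-\log E_{p_0}[1/s]\ge\log m$. Finally $|A-\sqrt m\chi(\rho)|\le C$. These estimates give (3) for large $m$. Q.E.D.

\prf{Proof of Lemma 4.3}

Put $z_{2j-1}=s_j(1-t_j)$ and $z_{2j}=s_jt_j$. Then
\[
\sum_iz_i=|x|^2-|X_0|^2,\qquad \sum_jK_j(z_{2j-1}+4z_{2j})=2W .
\]
Given $\mathcal G$, the vector $z$ lies in the bounded polytope of dimension $2k-2$ defined by these two equations and $z_i>0$. By (\ref{leb}) and (\ref{pointwise}), its conditional density is proportional to $e^{(m/2-1)\mathcal H(z)}$ times a factor in $[2^{-k},2^k]$, where $\mathcal H(z)=\sum_i\log z_i$.

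Let $z^*$ maximize $\mathcal H$ on the polytope. There are Lagrange multipliers $u,v$ such that
\[
1/z^*_{2j-1}=u+vK_j,\qquad 1/z^*_{2j}=u+4vK_j .
\]
The constraints imply $\sum_iz_i/z_i^*=2k$. Consequently,
\[
\mathcal H(z^*)-\mathcal H(z)=\sum_i\Big(\frac{z_i}{z_i^*}-1-\log\frac{z_i}{z_i^*}\Big),
\]
and each term is non-negative. Choose an absolute $\delta>0$ so small that, if this sum is below $\delta$ and $t_j\in\mathcal I$, then $z^*_{2j}/(z^*_{2j-1}+z^*_{2j})\in[0.3,0.45]$. The last condition says that
\[
\frac{u+4vK_j}{u+vK_j}\in\Big[\frac{11}9,\frac73\Big],\qquad\text{and so}\qquad u>0,\quad \frac{vK_j}u\in\Big[\frac2{25},\frac45\Big].
\]
The ends of this interval have ratio $10$, while $K_{j+1}/K_j=16$. The condition therefore holds for at most one index $j$, and that index is determined by $\mathcal G$.

For every other index, $t_j\in\mathcal I$ implies $\mathcal H(z)\le\mathcal H(z^*)-\delta$. On this last set, the map $z\mapsto(z+z^*)/2$ increases $\mathcal H$ by at least $\delta/2$, by concavity. The map sends the polytope into itself and has Jacobian $2^{-(2k-2)}$. The set thus has conditional probability at most $16^ke^{-(m/2-1)\delta/2}$. The sum in the lemma is at most $1+k4^ke^{-(m/2-1)\delta/4}$. This is at most $2$ when $m\ge k^2$ and $m$ is large. Q.E.D.

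\prf{Proof of Theorem 3.2}

Take the likelihood (\ref{W}), a pointwise homotopy, and an exact flow with $S<\infty$. Let $\Psi(x)=\sum_j\Xi(X_j)$. It\^o's formula gives
\begin{equation}
E_{p_1}\Psi-E_{p_0}\Psi=\int_0^1E\Big[f\cdot\nb\Psi+\frac12\tr(Q\nb^2\Psi)\Big]d\lambda .
\label{ito}
\end{equation}
To justify this, multiply $\Psi$ by smooth cutoffs that vanish near each set $\{s_j=0\}$ and near infinity. Let $\Theta=1+\sum_j|\log s_j|$ and $\Theta'=1+\sum_j1/s_j$. For standard cutoffs, the product and its first two derivatives are bounded by fixed multiples of $\Theta$, $\Theta\sqrt{\Theta'}$ and $\Theta\Theta'$. The decay assumption on the homotopy makes $E[\Theta^2\Theta']$ bounded in $\lambda$, because $2m>2$. With the integrability of $f$ and $Q$, dominated convergence removes the cutoffs.

Since $Q$ does not depend on $x$, Lemma 4.2 (2) shows that the diffusion term in (\ref{ito}) is non-negative. Let $\ell_j^2=E_j\|F\|^2$. The conditioning in $E_j$ refines $\mathcal G$. The conditional Cauchy--Schwarz inequality and Lemma 4.3 therefore give
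\[
\sum_jE[1_{\{t_j\in\mathcal I\}}\ell_j]\le E\Big[\big(E[\|F\|^2\mid\mathcal G]\big)^{1/2}\sum_j\Pr(t_j\in\mathcal I\mid\mathcal G)^{1/2}\Big]\le2\|F\|_{L^2}.
\]
Also $m^{-1/2}\sum_jE\ell_j\le\|F\|_{L^2}$, because $k\le\sqrt m$. By Lemma 4.2 (1), the right side of (\ref{ito}) is at least $-CS$. By Lemma 4.2 (3), the left side is at most $-k\sqrt m/4$. Hence
\[
S\ge ck\sqrt m\ge c\sqrt{dk}\ge c\sqrt{d\log\kappa}.
\]
Q.E.D.

\end{document}
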